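# Quasimonotone Nash equilibrium problems in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** If interactions of rank at least two link the players of a smooth game into groups of four or more, then quasimonotonicity of its Nikaidô–Isoda bifunction implies monotonicity. Neither the rank two nor the number four can be lowered. Near a point where no player's own gradient vanishes and monotonicity fails to second order, every quasimonotone game of two or three linked players is, respectively, a bilateral trade game or a game of null surfaces in a Lorentzian three-manifold.

## 1. Introduction and preliminaries

Let $I=\{1,\dots,N\}$ with $N\ge2$. For $i\in I$, let $C_i$ be a closed convex set with nonempty interior in a real Hilbert space $H_i$, and put $C=\prod_iC_i$. A *game* is a family of costs $f_i:C\to\mathbb R$ that are continuous on $C$ and of class $C^\infty$ on $U=\operatorname{int}C$. Write $x^i=(x_j)_{j\ne i}$, and let $F_i=D_if_i$ be the derivative of $f_i$ in its own variable, also regarded as a 1-form on $U$. The Nash equilibria are the points $x$ satisfying $\phi(x,y)\ge0$ for all $y\in C$, where
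$$\phi(x,y)=\sum_{i\in I}\big(f_i(x^i,y_i)-f_i(x)\big)\tag{1.1}$$
is the Nikaidô–Isoda bifunction [3, 11]. Put $\sigma(x,y)=\phi(x,y)+\phi(y,x)$. The bifunction, or the game, is called

- *monotone* if $\sigma\le0$;
- *pseudomonotone* if $\phi(x,y)\ge0$ implies $\phi(y,x)\le0$;
- *quasimonotone* if $\phi(x,y)>0$ implies $\phi(y,x)\le0$.

Each property implies the next.

**Special examples of games**

(1) A game is *pairwise zero-sum* if
$$f_i(x)=g_i(x_i)+\sum_{j\ne i}L_{ij}(x_i,x_j)+k_i(x^i),\qquad L_{ij}(x_i,x_j)=-L_{ji}(x_j,x_i).$$
Its bifunction is skew, that is, $\sigma=0$.

(2) Let $N=2$. Let $A(x_1,\cdot)$ and $B(x_2,\cdot)$ be strictly increasing on a fixed interval, and let $t(x)$ maximize $B(x_2,\cdot)-A(x_1,\cdot)$ there. We call
$$f_1(x)=B(x_2,t(x)),\qquad f_2(x)=-A(x_1,t(x))\tag{1.2}$$
a *trade game*. If $A$ is a seller's declared cost and $B$ a buyer's declared benefit, then $t$ is the efficient quantity, and (1.2) gives the transfer terms of Groves [8].

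(3) Let $N=3$, and let $Z$ be a three-manifold with a metric $q$ of signature $(-,+,+)$. We call the game a *wave-front game* if there is a submersion $x\mapsto z(x)\in Z$ with
$$dz=\sum_iF_iT_i,\qquad q(T_i,T_i)=1,\qquad q(T_i,T_j)=-1\quad(i\ne j),\tag{1.3}$$
for some tangent vectors $T_i(x)$ at $z(x)$. The metric is degenerate on the span of any two of the $T_i$. Hence, when $x_i$ is fixed, $z$ locally sweeps out a null surface $\Sigma_i(x_i)$. Thus each player chooses a null surface, the three surfaces meet at $z(x)$, and $f_i$ is signed arc length along the intersection of the other two surfaces.

(4) In the *triangle game*, three players each choose one side line of a Euclidean triangle, and
$$f_i=\cot(\vartheta_i/2)\,\log r,\tag{1.4}$$
where $r$ is the inradius and $\vartheta_i$ is the angle opposite side $i$. It will turn out to be pseudomonotone, not monotone, and locally a wave-front game.

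The proximal method of [12] converges for monotone bifunctions under standard continuity and convexity conditions, and (1.1) is listed there among its applications. Existence results and algorithms are also available under weaker forms of monotonicity; see [1, 13]. It is therefore natural to ask which additional games the weaker conditions admit.

The closest earlier work concerns monotonicity itself or special classes of games. Gol'shtein [7] characterized finite games with a monotone operator. Hwang and Rey-Bellet [9] gave a derivative test for zero-sum equivalence, and Cirant and Redaelli [4] gave the second-order form of monotonicity of (1.1). Bigi and Passacantando [2] compared monotonicity conditions, including for quadratic games. The theorem of Debreu and Koopmans [6] on separable quasiconvex functions is an earlier instance of a product structure strengthening a generalized convexity assumption.

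Our answer depends on the *interaction forms* $M_{ij}=D_iD_jf_i$, $i\ne j$, which are bilinear on $H_i\times H_j$. Let $G(x)$ be the graph on $I$ in which $ij$ is an edge when $M_{ij}(x)$ and $M_{ji}(x)$ both have rank at least two. We prove that quasimonotonicity adds no games when, on a dense set, all components of $G(x)$ have at least four vertices. For two and three linked players, examples (2) and (3) describe the exceptions locally, at the points specified in Theorem 2.1. We assume neither convexity of the costs nor the existence of an equilibrium.

We use the notation
$$S_{ij}=D_iD_j(f_i+f_j),\qquad E_i=\ker F_i\subset H_i,$$
so that $S_{ij}[h,k]=M_{ij}[h,k]+M_{ji}[k,h]$. A point of $U$ is *regular* if every $F_i$ is nonzero there. At a regular point, the pair $ij$ is *twisted* if $M_{ij}$ does not vanish on $E_i\times E_j$. Being regular, being twisted and being an edge are open conditions.

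We shall use the Frobenius theorem [10, Chapter VI] in this form. If $m$ independent smooth 1-forms have exterior derivatives that vanish on their common kernel $E$, then locally $E=\ker dz$ for a submersion $z$ into $\mathbb R^m$ with connected fibres.

The first lemma is an elementary smooth version of known facts (compare [4, 7, 9]).

**Lemma 1.1.** *A game is monotone if and only if all $S_{ij}$ vanish on $U$, if and only if it is pairwise zero-sum.*

**Proof.** If $x,y$ differ only in coordinates $i,j$, then $-\sigma(x,y)$ is the mixed second difference of $f_i+f_j$. Exchanging $x_i$ and $y_i$ changes its sign. Thus monotonicity gives $S_{ij}=0$.

Suppose that all $S_{ij}$ vanish. Fix $o\in U$ and put $\Delta_iu(x)=u(x)-u(x^i,o_i)$. Then $\Delta_i\Delta_j(f_i+f_j)=0$ on $C$. For distinct $i,j,k$ and $\Delta=\Delta_i\Delta_j\Delta_k$, we get $\Delta f_i=-\Delta f_j=\Delta f_k=-\Delta f_i$, so $\Delta f_i=0$. Hence $L_{ij}=\Delta_i\Delta_jf_i$ depends only on $(x_i,x_j)$, and $\Delta_if_i-\sum_{j\ne i}L_{ij}$ depends only on $x_i$. This is the form in example (1), which is monotone. □

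The next lemma begins with the analogue of the second-order condition for quasimonotone operators [5].

**Lemma 1.2.** *For a quasimonotone game there are smooth functions $c_{ij}=c_{ji}$ on the set of regular points such that*
$$S_{ij}=-c_{ij}\,F_i\otimes F_j\qquad(i\ne j),\tag{1.5}$$
$$\sum_{i<j}c_{ij}\tau_i\tau_j\le0\quad\text{whenever }\sum_i\tau_i=0.\tag{1.6}$$
*With $c_{ii}=0$, we have $c_{ij}\ge0$, and $c_{ij}=0$ implies $c_{ik}=c_{jk}$ for every $k$.*

**Proof.** At a regular point $x$, Taylor's formula gives
$$\sigma(x,x+h)=-Q(h)+o(\|h\|^2),\qquad Q(h)=\sum_{i<j}S_{ij}[h_i,h_j].\tag{1.7}$$
Put $F=\sum_iF_i(x)$. The function $y\mapsto\phi(x,y)-\phi(y,x)$ has derivative $2F\ne0$ at $x$. So each $h\in\ker F$ is tangent to a curve on which $\phi(x,y)=\phi(y,x)$. Quasimonotonicity gives $\sigma\le0$ on this curve. Hence $Q\ge0$ on $\ker F$.

A vector $h\in E_i$ satisfies $Q(h)=0$, so it is $Q$-orthogonal to $\ker F$. Every $k\in H_j$ can be completed by a vector of $H_i$ to an element of $\ker F$. Therefore $S_{ij}[h,k]=0$. Exchanging $i$ and $j$, we obtain (1.5), and (1.6) follows with $\tau_i=F_ih_i$.

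Let $\mathbf e_i$ be the standard basis of $\mathbb R^N$. Taking $\tau=\mathbf e_i-\mathbf e_j$ gives $c_{ij}\ge0$. If $c_{ij}=0$, this vector is orthogonal to $\mathbf e_k-\mathbf e_i$ for the semidefinite form (1.6), which means $c_{ik}=c_{jk}$. □

**Lemma 1.3.** *Suppose that (1.5) holds near a regular point $x$. Then twisting is symmetric in $i,j$, and the following hold at $x$.*

*(1) If $ij$ is twisted, then $c_{ij}=0$.*

*(2) If $ij$ is not twisted, there are linear forms $\alpha_{ij}$ on $E_j$ and $\alpha_{ji}$ on $E_i$ such that*
$$M_{ij}[\cdot,k]=\alpha_{ij}(k)F_i=-M_{ji}[k,\cdot]\qquad(k\in E_j),\tag{1.8}$$
*and likewise with $i,j$ exchanged. In this case $M_{ij}$ has rank at most two, and $ij$ is an edge exactly when $\alpha_{ij}\ne0$ and $\alpha_{ji}\ne0$.*

**Proof.** By (1.5), $M_{ij}[h,k]=-M_{ji}[k,h]$ if $h\in E_i$ or $k\in E_j$. This gives the symmetry.

Take constant vectors $h\in E_i(x)$, $k\in E_j(x)$ and $e\in H_j$ with $F_j(x)e=1$. By (1.5), the identity $\partial_k(S_{ij}[h,e])=\partial_e(S_{ij}[h,k])$ reads $c_{ij}M_{ij}[h,k]=0$ at $x$. This proves (1).

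In case (2), $M_{ij}[\cdot,k]$ vanishes on $E_i$, which gives (1.8). In the splittings $H_i=E_i\oplus\mathbb R$ and $H_j=E_j\oplus\mathbb R$, normalized by $F_i$ and $F_j$,
$$M_{ij}=\begin{pmatrix}0&-\alpha_{ji}\\ \alpha_{ij}&*\end{pmatrix}.$$
The assertions about rank follow. □

**Lemma 1.4.** *Suppose that, near a regular point $\bar x$, (1.5) holds and no pair is twisted.*

*(1) Near $\bar x$ there are a submersion $z$ into $\mathbb R^N$, with connected fibres and $\ker dz=\bigoplus_iE_i$, and a smooth basis $\omega_i(x)$ of $(\mathbb R^N)^*$, such that $F_i=\omega_i\circ dz$. For $k\in E_j$,*
$$\partial_k\omega_i=\alpha_{ij}(k)\omega_i\quad(i\ne j),\qquad \partial_k\omega_j=\sum_{i\ne j}\alpha_{ij}(k)\omega_i.\tag{1.9}$$

*(2) There is $\varepsilon>0$ with the following property. Let $\|x-\bar x\|<\varepsilon$. Let $\gamma_j:[-1,1]\to H_j$ be smooth, with $\gamma_j(0)=x_j$, $\|\gamma_j'\|\le\varepsilon$ and $f_j(x^j,\gamma_j(\cdot))$ constant. Put $\Gamma(s)=(\gamma_j(s_j))_{j\in I}$. Then $\gamma_j'(s_j)\in E_j(\Gamma(s))$ for all $s\in[-1,1]^N$. Moreover, the functions $a_{ij}(s)=\alpha_{ij}(\gamma_j'(s_j))$, evaluated at $\Gamma(s)$, satisfy*
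$$\frac{\partial a_{kj}}{\partial s_k}=a_{jk}a_{kj},\qquad \frac{\partial a_{ij}}{\partial s_k}=-a_{ij}a_{ik},\qquad a_{ij}a_{jk}=a_{ik}a_{kj},\tag{1.10}$$
*where different letters denote different players.*

**Proof.** (1) We have $dF_i(u,v)=\sum_{j\ne i}(M_{ij}[v_i,u_j]-M_{ij}[u_i,v_j])$. For $k\in E_j$, (1.8) therefore gives
$$dF_i(k,\cdot)=\alpha_{ij}(k)F_i\quad(i\ne j),\qquad dF_j(k,\cdot)=\sum_{i\ne j}\alpha_{ij}(k)F_i.$$
The Frobenius theorem provides $z$, and hence the $\omega_i$. Since $dF_i(k,\cdot)=(\partial_k\omega_i)\circ dz$, we obtain (1.9).

(2) As no pair is twisted, there is a constant $\kappa$ such that, near $\bar x$,
$$|M_{ij}[h,k]|\le\kappa\big(|F_ih|\,\|k\|+\|h\|\,|F_jk|\big).$$
Put $u_i(s)=F_i(\Gamma(s))\gamma_i'(s_i)$ and $m=\max_{i,s}|u_i(s)|$. The function $u_i$ vanishes on the $s_i$-axis, and $|\partial u_i/\partial s_j|\le2\kappa\varepsilon m$ for $j\ne i$. Thus $m\le2N\kappa\varepsilon m$, so $m=0$ when $\varepsilon$ is small.

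For the rest of the proof write $\partial_j=\partial/\partial s_j$. Applying (1.9) along $\Gamma$ gives
$$\partial_j\partial_k\omega_j=(\partial_ja_{jk})\omega_j+a_{jk}\sum_{i\ne j}a_{ij}\omega_i,$$
$$\partial_k\partial_j\omega_j=\sum_{i\ne j}(\partial_ka_{ij})\omega_i+\sum_{i\ne j,k}a_{ij}a_{ik}\omega_i+a_{kj}\sum_{i\ne k}a_{ik}\omega_i.$$
The coefficients of $\omega_k$ give the first identity in (1.10). Those of $\omega_i$ give
$$\partial_ka_{ij}+a_{ij}a_{ik}=a_{ij}a_{jk}-a_{ik}a_{kj}.$$
The left side is the coefficient of $\omega_i$ in $\partial_k\partial_j\omega_i$, so it is symmetric in $j,k$. The right side is antisymmetric. Both sides therefore vanish. □

## 2. Main results

Call a component of $G(x)$ *large* if it has at least four vertices or contains players $i,j$ with $\operatorname{rank}M_{ij}(x)\ge3$.

**Theorem 2.1.** *Let the game be quasimonotone.*

*(a) If all components of $G(x)$ are large for every $x$ in a dense subset of $U$, then the game is pairwise zero-sum on all of $C$, and hence monotone.*

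*(b) Let $N=3$. If $\bar x$ is regular, $G(\bar x)$ is connected and some $S_{ij}(\bar x)$ is nonzero, then the game is a wave-front game near $\bar x$.*

*(c) Let $N=2$. Then the game is a trade game near every regular point.*

**Proof.** The argument has six steps. Lemma 1.2 applies at all regular points.

**(I)** *Let $J$ be a set of at least three players that is connected in $G(x)$, where $x$ is regular, and suppose that no pair in $J$ is twisted near $x$. Then $|J|=3$, and at $x$*
$$\alpha_{ik}=-\alpha_{jk}\qquad\text{for distinct }i,j,k\in J.\tag{2.1}$$

Freeze the other players and apply Lemma 1.4. By the implicit function theorem, the direction of $\gamma_j'(0)$ in $E_j$ can be prescribed. Choose it outside the kernels of the nonzero forms $\alpha_{ij}$. Such directions are dense.

If $ij$ and $jk$ are edges, the last identity in (1.10) gives $a_{ik}(0)\ne0$, and in the same way $a_{ki}(0)\ne0$. So $ik$ is an edge. Thus $J$ is a complete graph, and all $a_{ij}$ are nonzero near $s=0$.

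For any three players of $J$, labelled $1,2,3$, we have
$$a_{12}a_{23}=a_{13}a_{32},\qquad a_{21}a_{13}=a_{23}a_{31},\qquad a_{31}a_{12}=a_{32}a_{21}.$$
Multiplying these gives $a_{12}^2=a_{32}^2$. By (1.10), logarithmic differentiation in $s_3$ gives $-a_{13}=a_{23}$. This proves (2.1). With four players we would have $\alpha_{14}=-\alpha_{24}=\alpha_{34}=-\alpha_{14}$, contrary to $\alpha_{14}\ne0$.

**(II)** Call a nonempty open set $V$ of regular points *homogeneous* if, for each pair $ij$, each of the following holds everywhere or nowhere on $V$: $c_{ij}\ne0$; $ij$ is twisted; $ij$ is an edge; $\operatorname{rank}M_{ij}\ge3$. These are finitely many open conditions, so every nonempty open set of regular points contains a homogeneous one. On such a set, $c_{ij}=0$ is an equivalence relation on $I$ by Lemma 1.2. Every twisted pair lies in one class by Lemma 1.3.

*We show that no edge leaves a class $K$ containing a twisted pair.*

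Let that pair be $12$. If a smooth function $u$ satisfies $D_1u=b_1F_1$ and $D_2u=b_2F_2$ on an open subset of $V$, then
$$D_1D_2u=b_1M_{12}=-b_2M_{12}\quad\text{on }E_1\times E_2.$$
Consequently,
$$b_1=b_2=0\quad\text{if }b_1=b_2,\text{ or if }D_1D_2u=0\text{ on }E_1\times E_2.\tag{2.2}$$

Let $K'$ be another class. By Lemma 1.2, all $c_{ik}$ with $i\in K$ and $k\in K'$ equal one function $c>0$. For $k\in K'$ and $v\in H_k$, put $g=F_kv$. Equation (1.5) becomes
$$D_i(g+\partial_vf_i)=-cg\,F_i\qquad(i\in K).\tag{2.3}$$
Symmetry of second derivatives in $x_i$ shows that $D_i(cg)$ is a multiple of $F_i$. For distinct $i,j\in K$, differentiate (2.3) in $x_j$ and add the corresponding equation with $i,j$ exchanged. Since $S_{ij}=0$ on $V$,
$$2D_iD_jg=-F_i\otimes D_j(cg)-D_i(cg)\otimes F_j.\tag{2.4}$$

Working locally, fix one nonvanishing function $\tilde g$ of the same kind as $g$, and put $\chi=g/\tilde g$. Since $\chi=(cg)/(c\tilde g)$, each $D_i\chi$ with $i\in K$ is a multiple of $F_i$. Substitute $g=\chi\tilde g$ in (2.4) and use (2.4) for $\tilde g$. This gives
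$$2\tilde g\,D_iD_j\chi+D_i\chi\otimes\eta_j+\eta_i\otimes D_j\chi=0,\qquad \eta_i=2D_i\tilde g+c\tilde gF_i.\tag{2.5}$$
In particular, $D_1D_2\chi=0$ on $E_1\times E_2$. By (2.2), $D_1\chi=D_2\chi=0$.

For any other $i\in K$, (2.5) now gives $D_i\chi\otimes\eta_1=D_i\chi\otimes\eta_2=0$. If $D_i\chi$ were nonzero somewhere, then $\eta_1=\eta_2=0$ on an open set. There $u=\tilde g$ would have $b_1=b_2=-c\tilde g/2\ne0$, contrary to (2.2). Hence $D_i\chi=0$ for all $i\in K$. With $u=\log|\tilde g|$, this says
$$M_{ki}=F_k\otimes D_iu\qquad(i\in K,\ k\in K').\tag{2.6}$$
These forms have rank at most one, as required.

**(III)** *On a homogeneous set, at most one class contains a twisted pair.*

Suppose that $K'$ also contains a twisted pair, say $34$. Exchanging $K$ and $K'$ in (2.6) gives, locally, $M_{ik}=F_i\otimes D_ku'$ for some function $u'$. Therefore
$$F_i\otimes D_ku'+D_iu\otimes F_k=-c\,F_i\otimes F_k\qquad(i\in K,\ k\in K').$$
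It follows that $D_iu=b_iF_i$ and $D_ku'=b_kF_k$, with $b_i+b_k=-c$. Thus $b_1=b_2$ and $b_3=b_4$. By (2.2) all four vanish, contrary to $c>0$.

**(IV)** *Proof of (a).* Each player has an edge on a dense set, so no $F_i$ vanishes on a nonempty open set. Thus regular points are dense. If some $S_{ij}$ is not identically zero, choose a homogeneous set $V$ on which $c_{ij}>0$. The graph is constant on $V$, and its components are large.

By Lemma 1.3(2) and Step (I), every component contains a twisted pair. By Step (II), the class of this pair contains the whole component. Hence every class contains a twisted pair. By Step (III) there is only one class, contrary to $c_{ij}>0$. So all $S_{ij}$ vanish, and Lemma 1.1 applies.

**(V)** *Proof of (b).* The hypotheses persist on a neighbourhood of $\bar x$. No pair is twisted there. Otherwise, Step (II) and connectedness would give a single class on a homogeneous subset, and all $S_{ij}$ would vanish on it.

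Take $z$ and $\omega_i$ from Lemma 1.4, and consider the quadratic form on $\mathbb R^3$
$$q=\sum_i\omega_i^2-2\sum_{i<j}\omega_i\omega_j=(\omega_3-\omega_1-\omega_2)^2-4\omega_1\omega_2 .$$
Its matrix in this basis has eigenvalues $-1,2,2$. For $k\in E_3$, equations (1.9) and (2.1) give
$$\partial_k(\omega_3-\omega_1-\omega_2)=0,\qquad \partial_k(\omega_1\omega_2)=\big(\alpha_{13}(k)+\alpha_{23}(k)\big)\omega_1\omega_2=0.$$
By symmetry, $q$ is constant along the fibres of $z$. It therefore defines a Lorentzian metric on the image of $z$. The basis $T_i$ dual to $\omega_i$ satisfies (1.3).

**(VI)** *Proof of (c).* Let $\bar x$ be regular, and put $\lambda=F_1-F_2$. The form $d\lambda$ vanishes on $H_1\times H_1$ and on $H_2\times H_2$, while
$$d\lambda(h,k)=-S_{12}[h,k]\qquad(h\in H_1,\ k\in H_2).\tag{2.7}$$
Thus $d\lambda=c_{12}F_1\wedge F_2=c_{12}\lambda\wedge F_2$. By the Frobenius theorem, $\lambda=P\,dt$ near $\bar x$, with $P>0$. So $F_1=P\,D_1t$ and $F_2=-P\,D_2t$.

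The maps $x\mapsto(x_2,t(x))$ and $x\mapsto(x_1,t(x))$ are submersions, and $f_1$ and $f_2$ are locally constant on their respective fibres. Hence (1.2) holds near $\bar x$ with smooth $A,B$, and
$$A_t(x_1,t(x))=B_t(x_2,t(x))=P(x)>0.\tag{2.8}$$
In particular, $D_1P=B_{tt}D_1t$ and $D_2P=A_{tt}D_2t$. Comparing $d\lambda=dP\wedge dt$ with $d\lambda=c_{12}F_1\wedge F_2$ gives $A_{tt}-B_{tt}=c_{12}P^2\ge0$ at $t=t(x)$.

It remains to prove that $t(x)$ maximizes $B-A$. Fix $e\in H_1$ with $\partial_et>0$ near $\bar x$. Differentiating the first equality in (2.8) in the direction $e$ gives
$$(D_1A_t)\,e=(B_{tt}-A_{tt})\,\partial_et\le0.\tag{2.9}$$
Since $x\mapsto(x_1,t(x))$ is open, $(D_1A_t)e\le0$ on a full neighbourhood of $(\bar x_1,t(\bar x))$.

For $x$ near $\bar x$ and $s$ near $t(\bar x)$, there is a small $\mu$, with the sign of $s-t(x)$, such that $t(x_1+\mu e,x_2)=s$. By (2.8),
$$B_t(x_2,s)-A_t(x_1,s)=A_t(x_1+\mu e,s)-A_t(x_1,s).$$
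By (2.9), this is nonnegative for $s<t(x)$ and nonpositive for $s>t(x)$. Hence $t(x)$ maximizes $B-A$ on a fixed small interval, for all $x$ close enough to $\bar x$. □

For real-analytic costs, the hypothesis of (a) need only be checked at one point, because a nonzero analytic minor is nonzero on a dense set.

We next determine exactly which graphs force monotonicity.

**Theorem 2.2.** *For a graph $G$ on $I$, the following are equivalent.*

*(i) Every quasimonotone game with $G\subset G(x)$ for all $x\in U$ is monotone.*

*(ii) Every component of $G$ has at least four vertices.*

*If (ii) fails, there is a pseudomonotone counterexample with $\dim H_i\le2$ in which each cost is convex in the player's own variable.*

**Proof.** Theorem 2.1(a) shows that (ii) implies (i). For the converse, we first construct games of one, two and three players in which all interaction forms have rank two, all interior points are regular, and
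$$w(x)\,\phi(x,y)\le\phi^0(x,y)\tag{2.10}$$
for a smooth $w>0$ and a skew bifunction $\phi^0$. Inequality (2.10) implies pseudomonotonicity.

*One player.* Take $f_1=\log x_1$ on $[1,2]$, with $w=x_1$ and $\phi^0=y_1-x_1$.

*Two players.* Let $x_1=(a_0,a_1)$ and $x_2=(b_0,b_1)$ range over $[1,2]^2$. Use (1.2) with
$$A=a_0t+\tfrac12a_1t^2,\qquad B=b_0t-\tfrac12b_1t^2,\qquad t(x)=\frac{b_0-a_0}{a_1+b_1}.$$
At $t(x)$, both slopes equal $P=(a_1b_0+a_0b_1)/(a_1+b_1)>0$. Convexity of $A$ and concavity of $B$ give (2.10) with $w=1/P$ and $\phi^0(x,y)=t(y_1,x_2)-t(x_1,y_2)$. Moreover,
$$F_1=-\frac{a_0+a_1t}{a_1+b_1}\,(da_0+t\,da_1).$$
For fixed $x_1$, the pair $(b_1,t)$ is a coordinate system for $x_2$. The ratio of the two coefficients of $F_1$ is $t$, and the first coefficient has nonzero derivative in $b_1$. So $M_{12}$ has rank two, and the same argument applies to $M_{21}$. Finally,
$$f_1+f_2=\frac{(b_0-a_0)^2}{2(a_1+b_1)},$$
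so $S_{12}$ vanishes nowhere.

*Three players.* We use the triangle game, with indices modulo 3. Let $x_i=(\theta_i,v_i)$, where $|\theta_i-2\pi i/3|\le\pi/12$ and $1\le v_i\le2$. Put $n_i=(\cos\theta_i,\sin\theta_i)$ and $n_i^\perp=(-\sin\theta_i,\cos\theta_i)$. The half-planes $\langle n_i,\cdot\rangle\le v_i$ intersect in a triangle.

Let $p_{ij}(x_i,x_j)$ be the $n_i^\perp$-coordinate of the vertex on sides $i$ and $j$. Side $i$ has length $\ell_i=p_{i,i+1}-p_{i,i-1}$. Put $m_i=p_{i,i+1}+p_{i+1,i}$. Then
$$r\cot(\vartheta_i/2)=\tfrac12(\ell_{i+1}+\ell_{i-1}-\ell_i)=\tfrac12(m_{i-1}-m_i)+\text{a function of }x^i.$$
So the costs $r\cot(\vartheta_i/2)$ form a pairwise zero-sum game. Let $\phi^0$ be its bifunction. Since $\vartheta_i$ does not depend on $x_i$, concavity of the logarithm gives (2.10) for (1.4), with $w=r$.

The incentre $\xi$ satisfies $\langle n_i,\xi\rangle+r=v_i$. The numbers $\beta_i=\ell_i/\sum_j\ell_j$ depend only on the angles, and $\sum_i\beta_in_i=0$. Hence
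$$r=\sum_i\beta_iv_i,\qquad D_1r=\beta_1\big(dv_1-\langle n_1^\perp,\xi\rangle\,d\theta_1\big).$$
The first formula gives $\partial_{v_1}\partial_{v_2}(f_1+f_2)<0$. Using $\ell_1=r(\cot\frac{\vartheta_2}2+\cot\frac{\vartheta_3}2)$ and $\sum_i\cot\frac{\vartheta_i}2=\prod_i\cot\frac{\vartheta_i}2$, the second gives
$$F_1=\frac{\tan\frac{\vartheta_2}2+\tan\frac{\vartheta_3}2}{2r}\Big(dv_1-\big(p_{13}+r\cot\tfrac{\vartheta_2}2\big)\,d\theta_1\Big).$$
When $x_1,x_3$ are fixed, so are $\vartheta_2$ and $p_{13}$, and $(\vartheta_3,r)$ is a coordinate system for $x_2$. As in the two-player case, $M_{12}$ has rank two. By symmetry, so does every $M_{ij}$.

*The general graph.* Let $J$ be a component of $G$ with $|J|\le3$, and give its players the corresponding game above. Each $i\notin J$ chooses a point of the closed unit disc in $\mathbb R^2$ and has cost
$$f_i(x)=\frac1{w(x_J)}\Big(\|x_i\|^2+\sum_{j\notin J}\operatorname{sgn}(j-i)\langle x_i,x_j\rangle\Big).$$
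The expressions in brackets form a pairwise zero-sum game, so the whole game satisfies an inequality of the form (2.10). All pairs inside $J$ and all pairs outside $J$ are edges, whence $G\subset G(x)$. Some $S_{ij}$ is nonzero on a dense set: take a pair in $J$ if $|J|\ge2$, and a pair joining $J$ to its complement if $|J|=1$. So the game is not monotone on any open product set.

The players outside $J$ already have convex costs. For $i\in J$, fix an interior point $\bar x$ and vectors $e_i$ with $F_i(\bar x)e_i=1$, and substitute
$$x_i=\bar x_i+\zeta_i+\Lambda\|\zeta_i\|^2e_i.$$
This local change of variables preserves pseudomonotonicity and all ranks. At the origin it adds $2\Lambda$ times the identity to the player's own Hessian. For large $\Lambda$, the costs are therefore convex in the new variables on sufficiently small closed balls. □

Rank two cannot be replaced by rank one, even for the complete graph. For every $N\ge2$, the scalar game $f_i=\log\sum_je^{x_j}$ has convex costs and nonzero $M_{ij}$ and $S_{ij}$. It satisfies (2.10) with $w=\sum_je^{x_j}$ and $\phi^0=w(y)-w(x)$.

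The triangle game is the wave-front game with $z=(\xi,r)$ and the de Sitter metric $q=(|d\xi|^2-dr^2)/r^2$. Representing an oriented line by the null plane of circles tangent to it is classical in Laguerre geometry.

The last theorem supplies converses to parts (b) and (c) of Theorem 2.1.

**Theorem 2.3.** *(a) Every trade game is pseudomonotone. Consequently, a two-player game is quasimonotone near a regular point if and only if it is a trade game near that point.*

*(b) Every wave-front game satisfies (1.5). If it is quasimonotone, then $c_{12},c_{13},c_{23}$ are everywhere the squared side lengths of a possibly degenerate triangle. Conversely, it is pseudomonotone near every point where they are the squared side lengths of a nondegenerate triangle.*

**Proof.** (a) Put $t'=t(y_1,x_2)$ and $t''=t(x_1,y_2)$. Since $t(x)$ maximizes $B-A$,
$$\phi(x,y)=B(x_2,t')-A(x_1,t'')-\max_s\big(B(x_2,s)-A(x_1,s)\big)\le B(x_2,t')-B(x_2,t'').$$
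Likewise, $\phi(y,x)\le B(y_2,t'')-B(y_2,t')$. If $\phi(x,y)\ge0$, then $t'\ge t''$, and so $\phi(y,x)\le0$.

(b) Since $z$ is a submersion, every point is regular. Fix $x_3$. On the null surface $\Sigma_3(x_3)$, the metric is locally the square of a 1-form, whose pullback under $z$ is $\pm(F_1-F_2)$ by (1.3). Thus $d(F_1-F_2)$ is the pullback of a 2-form on this surface, and hence a multiple of $F_1\wedge F_2$. By (2.7) and symmetry, (1.5) follows.

If (1.6) holds, then $-\sum_{i<j}c_{ij}\tau_i\tau_j$ is the square of a seminorm on the plane $\sum_i\tau_i=0$, in which $\mathbf e_i-\mathbf e_j$ has length $\sqrt{c_{ij}}$. This proves necessity.

Conversely, suppose that $c_{ij}(\bar x)=|P_i-P_j|^2$ for non-collinear points $P_i\in\mathbb R^2$. Then
$$R_0(\tau):=\sum_{i<j}c_{ij}(\bar x)\tau_i\tau_j=-\Big|\sum_i\tau_iP_i\Big|^2<0\qquad\Big(\tau\ne0,\ \sum_i\tau_i=0\Big).\tag{2.11}$$
All $c_{ij}$ are positive near $\bar x$. So no pair is twisted there, by Lemma 1.3, and Lemma 1.4 applies.

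Choose $e_i$ with $F_i(\bar x)e_i=1$. Let $\zeta_i$ be the component of $y_i-x_i$ in $E_i(\bar x)$ along $e_i$, and put $\tau_i=f_i(x^i,y_i)-f_i(x)$. Then $(x,\zeta,\tau)$ is a coordinate system near $(\bar x,\bar x)$.

We claim that $\sigma$ and its derivatives in $y$ vanish when $\tau=0$. In that case, scaling $\zeta_i$ gives short level curves $\gamma_i$ from $x_i$ to $y_i$, as in Lemma 1.4(2). By that lemma, $f_i\circ\Gamma$ does not depend on $s_i$. Hence $\phi(x,y)=\phi(y,x)=0$.

Now fix $k$ and $v\in H_k$, and put $g=F_kv$. By (1.5), $(\partial_vf_i+g)\circ\Gamma$ does not depend on $s_i$ for $i\ne k$. The derivative of $\sigma$ in $y_k$, in the direction $v$, is therefore
$$g(x^k,y_k)-g(y)-\sum_{i\ne k}\big(g(y^i,x_i)-g(y)\big).\tag{2.12}$$
Let $i,j$ be the other two players. By (1.8), $\partial(g\circ\Gamma)/\partial s_j=a_{kj}\,(g\circ\Gamma)$. The second identity in (1.10) then gives $\partial^2(g\circ\Gamma)/\partial s_i\partial s_j=0$. Expression (2.12) is the corresponding mixed difference, so it vanishes. This proves the claim.

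Taylor's formula in $\tau$ now gives $\sigma(x,y)=R_{x,y}(\tau)$, where the quadratic form $R_{x,y}$ depends continuously on $(x,y)$. By (1.7), $R_{\bar x,\bar x}=R_0$. By (2.11), the form $R_0(\tau)-\Lambda(\sum_i\tau_i)^2$ is negative definite for some $\Lambda>0$, and the same holds for $R_{x,y}$ nearby. Since $\sum_i\tau_i=\phi(x,y)$,
$$\phi(y,x)\le-\phi(x,y)+\Lambda\,\phi(x,y)^2.$$
This proves pseudomonotonicity on a neighbourhood where $|\phi|\le1/\Lambda$. □

**Remark 2.4.** For the games of Theorem 2.1(a), the monotonicity assumption in the convergence theorems of [12] may be replaced by quasimonotonicity, but this admits no new game. The same is true of any algorithm that assumes pseudomonotonicity of (1.1). These conclusions concern the bifunction (1.1), not the variational inequality of the game.

The normal forms in Theorem 2.1(b) and (c) are local. Theorem 2.3(b) does not decide the case of a degenerate triangle. We have also not classified the quasimonotone games with $N\ge3$ whose graph is disconnected and has a component that is not large.
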